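# Constants of Motion End at Step Size 1/L: When Gradient Descent Converges and Forgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piliouras and Wang showed that gradient descent on $\mathbb R^d$ with a small step size has $d$ constants of motion, which together label its orbits. We determine how far the step size can be pushed. Consider the $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $0\le\mu<L$. Below $1/L$, all of them have such constants of motion. For a Baire-typical function in the class, and for every step size strictly between $1/L$ and $\min\{1/\mu,2/L\}$, every measurable constant of motion is constant almost everywhere. In fact, the iterates from any two absolutely continuous initializations merge in total variation. Strongly convex $C^2$ functions behave differently: they keep their constants of motion at all but countably many step sizes below $2/L$. On the other hand, we construct a $C^\infty$ convex function, bounded below but without a minimizer, that loses them at every step size above $1/L$. We also construct a convex potential, with gradient Hölder of every order below one, on which multiplicative weights update with two actions per agent loses them at all learning rates.

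## 1 Introduction

The trajectory of an optimization algorithm depends on where it starts, and conserved quantities are a standard way to describe this dependence. They are well studied for gradient flow on neural networks [11]. For discrete time and general objectives, Piliouras and Wang [13], building on Stebe [15], showed that first-order methods with small steps have as many constants of motion as the space has dimensions. The values of these functions identify the orbit, so the algorithm retains them however close it gets to its limit.

Their construction uses two properties of the update: it decreases the objective, and it is invertible. When the gradient is $L$-Lipschitz, descent holds for step sizes below $2/L$, but invertibility is guaranteed only below $1/L$. The range in between is in everyday use. For example, it contains the classical optimal step $2/(L+\mu)$ for $\mu$-strongly convex functions.

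Losing invertibility need not destroy constants of motion, since an orbit may be folded only finitely many times before it settles. It is also easy to destroy them at one step size: for $f(x)=|x|^2/2$ and step size $1$, everything collapses to a point. That collapse disappears as soon as the step size is perturbed. This leads to the question we study:

*Is monotone descent enough to keep a constant of motion, or can all of them disappear on a whole range of convergent step sizes?*

**Our results and contributions.** We call a map *forgetful* if it preserves absolute continuity and its iterates merge any two absolutely continuous distributions in total variation. Every measurable constant of motion of a forgetful map is constant almost everywhere. We prove the following.

1. Gradient descent on an explicit strongly convex function is forgetful on an open interval of step sizes, Theorem 4.1.
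2. For a Baire-typical $\mu$-strongly convex function with $L$-Lipschitz gradient, it is forgetful at every step size in $(1/L,\min\{1/\mu,2/L\})$, Theorem 5.1. Neither end of this interval can be moved within $(0,2/L)$. For $C^2$ strongly convex functions, at most countably many step sizes below $2/L$ are forgetful, Proposition 5.2.
3. On one $C^\infty$ convex function without a minimizer, it is forgetful at every step size above $1/L$, Theorem 5.3. As a consequence, the step size range stated in [13, Theorem 5.4] must be halved, and the halved range is optimal, Corollary 5.4.
4. Exponential Multiplicative Weights Update (MWU) with two actions per agent is forgetful at all learning rates on one convex potential whose gradient is Hölder of every order below one. A Lipschitz gradient rules this out for small rates, Theorem 5.5.

### 1.1 Related Work

**Invariants in optimization dynamics.** The closest works are [13, 15], whose positive result we recall in Proposition 3.1. Marcotte, Gribonval and Peyré [11] study laws of gradient flow that hold for all data. Yi and You [16] show that for many architectures no nonconstant continuous law is shared by all losses and all small gradient steps. We fix one objective and one step size, and we allow any measurable function that depends on both.

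**Large steps.** Kong and Tao [7] show that gradient descent on multiscale objectives can behave like a stochastic process, and Liang and Montúfar [9] find chaos at large step sizes. In our examples the objective decreases at every step, and in the strongly convex ones the update is a contraction. Musat and Boumal [12] show that for $C^2$ objectives, almost every step size gives an update whose preimages of null sets are null. Our updates have this property too, so the forgetting is not caused by collapse.

**Techniques.** Forgetfulness is the property known in ergodic theory as exactness [10]. Section 4 combines the principle that expansion beats cutting [8] with the Choquet–Deny argument [2]. Theorem 5.1 uses the Baire category method for differential inclusions [3, 4, 6] and a special case of a continuity theorem from [1]. Theorem 5.3 uses Poincaré's method of arbitrary functions [14]. We prove the versions of these tools that we need.

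## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|$ for the $L^1$ norm. The space $L^1_0$ consists of the integrable functions with integral zero, and $u_J=\mathbf 1_J/|J|$. Gradient descent is $T_\eta(x)=x-\eta\nabla f(x)$, and $F$ is the set of fixed points. We use the conventions $1/0=\infty$ and $1/\infty=0$.

**Orbits and Invariant Functions.** Points $x,y$ are on the same *orbit* if $T^mx=T^ny$ for some $m,n\ge0$. A function $\varphi$ is *invariant*, or a constant of motion, if $\varphi\circ T=\varphi$. A *complete set of invariants* is a Borel map $\varphi:\mathbb R^d\to\mathbb R^d$ with two properties:

- $\varphi(x)=\varphi(y)$ exactly when $x,y$ are on the same orbit;
- $\varphi$ is a local homeomorphism on an open dense subset of $\mathbb R^d\setminus F$.

**Typical Functions.** For $0\le\mu<L$, let $\mathcal F_{\mu,L}$ be the set of $f:\mathbb R^d\to\mathbb R$ such that $f-\mu|x|^2/2$ and $L|x|^2/2-f$ are convex. Equivalently, $\nabla f$ is Lipschitz and $\mu I\preceq\nabla^2f\preceq LI$ almost everywhere. Under locally uniform convergence this set is completely metrizable. Convergence in it implies locally uniform convergence of gradients and weak convergence of Hessians in $L^2_{\rm loc}$. A property is *typical* if it holds on a dense $G_\delta$ subset.

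**Transfer Operator.** A map $T$ is *nonsingular* if preimages of null sets are null. It then pushes densities forward by a linear operator $P$ on $L^1$, which preserves integrals and satisfies $\|Ph\|\le\|h\|$. By the area formula [5], a locally Lipschitz map whose derivative is invertible almost everywhere is nonsingular, and for almost every $y$,
$$Ph(y)=\sum_{x\in T^{-1}(y)}\frac{h(x)}{|\det DT(x)|}.$$

## 3 Memory and Invariant Functions

### 3.1 Classic Perspective

An invertible descent method remembers its orbit. The following is essentially the result of [13, 15].

**Proposition 3.1.** *Let $T$ be a homeomorphism of $\mathbb R^d$, and let $f$ be continuous with $f(Tx)<f(x)$ for $x\notin F$. Then $T$ has a complete set of invariants.*

*Proof.* Every point outside $F$ lies in an open ball $N$ with $\sup_{T(N)}f<\inf_Nf$. The sets $T^nN$, $n\in\mathbb Z$, are then disjoint. Cover $\mathbb R^d\setminus F$ by such balls $N_1,N_2,\dots$, and put $O_i=\bigcup_nT^nN_i$.

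For $x\notin F$, take the least $i$ with $x\in O_i$, and let $\varphi(x)$ be the point of its orbit in $N_i$. On $F$ put $\varphi(x)=x$. This Borel map separates orbits. Given a nonempty open $U\subset\mathbb R^d\setminus F$, take the least $i$ such that $U$ meets $O_i$. On the open set $U\cap O_i$, the map $\varphi$ is locally an iterate of $T$. ∎

**Corollary 3.2.** *For every $f\in\mathcal F_{\mu,L}$, gradient descent has a complete set of invariants if $0<\eta<1/L$ or $1/\mu<\eta<2/L$.*

*Proof.* Descent holds for $\eta<2/L$. In the first case $T_\eta$ is the identity minus a contraction. In the second, $-T_\eta$ is the Lipschitz gradient of a strongly convex function. Both are homeomorphisms. ∎

### 3.2 The Opposite Extreme

**Definition 3.3.** A map is *forgetful* if it is nonsingular and $\|P^nh\|\to0$ for every $h\in L^1_0$.

Since $\|P^nh\|$ is nonincreasing, it suffices to check that its infimum is zero for a dense set of $h$. Forgetfulness excludes constants of motion even when they may depend on time.

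**Proposition 3.4.** *Let $T$ be continuous and forgetful.*

*(a) If real measurable functions $\varphi_n$ satisfy $\varphi_{n+1}\circ T=\varphi_n$ for all $n\ge0$, then $\varphi_0$ is constant almost everywhere. In particular this holds for every measurable invariant function.*

*(b) Any invariant function, measurable or not, takes the same value at all its points of continuity.*

*Proof.* (a) After composing with $\arctan$, the $\varphi_n$ are uniformly bounded. Then $\int\varphi_0h=\int\varphi_nP^nh\to0$ for every $h\in L^1_0$.

(b) For any balls $U,V$, eventually $\|P^n(u_U-u_V)\|<2$, so $T^nU$ meets $T^nV$. An invariant function therefore takes a common value on $U$ and $V$. Shrink the balls to two points of continuity. ∎

**Lemma 3.5.** *A finite product of forgetful maps is forgetful.*

*Proof.* Differences $\bigotimes p_i-\bigotimes q_i$ of product probability densities span a dense subspace of $L^1_0$. After $n$ steps, such a difference has norm at most $\sum_i\|P_i^n(p_i-q_i)\|$. ∎

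## 4 Negation of Invariants: A Strongly Convex Example

### 4.1 An Objective in Closed Form

Call $(\alpha,\beta)$ a *narrow window* if
$$\mu<\alpha<\beta<L,\qquad 2(\beta-\alpha)<\min\{\alpha-\mu,\;L-\beta\}.$$
Put
$$\rho=\frac{L-\alpha}{L-\beta},\qquad \lambda=\rho\,\frac{\beta-\mu}{\alpha-\mu}.$$
Let $g$ be the even $C^1$ function with $g(0)=g'(0)=0$ and
$$g''=L\ \text{ on }(\lambda^j,\rho\lambda^j),\qquad g''=\mu\ \text{ on }(\rho\lambda^j,\lambda^{j+1}),\qquad j\in\mathbb Z.$$
Then $g(\lambda t)=\lambda^2g(t)$. The graph of $g'$ zigzags between the lines $\alpha t$ and $\beta t$, meeting the first at $t=\lambda^j$ and the second at $t=\rho\lambda^j$.

**Theorem 4.1.** *For every narrow window and every $d\ge1$, the function $f(x)=\sum_ig(x_i)$ belongs to $\mathcal F_{\mu,L}$. For every $\eta\in(1/\beta,1/\alpha)$, the map $T_\eta$ is forgetful and satisfies $|T_\eta x|\le|x|/2$.*

The proof is in Appendix A. The idea is that distances to the minimizer shrink much faster than lengths of small intervals. Seen at the current scale, the dynamics is expanding.

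### 4.2 A Numerical Instance

Take $\mu=1$, $L=7$ and $(\alpha,\beta)=(7/2,9/2)$. Then $g''(t)$ equals $7$ when $\lfloor\log_{7/5}|t|\rfloor$ is even, and $1$ when it is odd. Gradient descent is forgetful for all $\eta\in(2/9,2/7)$, including the optimal step $2/(L+\mu)=1/4$.

These maps are contractions, so they have no Li–Yorke pairs. A total lack of invariant functions therefore does not signal chaos, in contrast with the heuristic in [13, Section 3].

## 5 Loss of Invariant Functions for First-order Methods

The proofs omitted from this section are in Appendix B.

### 5.1 Gradient Descent on Typical Objectives

The example of Section 4 shows the typical behavior, and a single function can exhibit it at all step sizes in the gap left by Corollary 3.2.

**Theorem 5.1.** *Let $d\ge1$ and $0\le\mu<L$. For a typical $f\in\mathcal F_{\mu,L}$, gradient descent is forgetful for every*
$$\frac1L<\eta<\min\Big\{\frac1\mu,\frac2L\Big\}.$$

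Together with Corollary 3.2, this settles the typical case at all step sizes in $(0,2/L)$ other than $1/L$ and $1/\mu$. If $L\ge2\mu$, the interval in the theorem is all of $(1/L,2/L)$.

For $\mu>0$, the functions in Theorem 5.1 cannot be $C^2$.

**Proposition 5.2.** *If $\mu>0$ and $f\in\mathcal F_{\mu,L}$ is $C^2$, then $T_\eta$ has a complete set of invariants for all but countably many $\eta\in(0,2/L)$.*

### 5.2 Gradient Descent on Smooth Objectives

Smoothness gives no such protection when the infimum is not attained.

**Theorem 5.3.** *For every $L\in(0,\infty]$ there is a $C^\infty$ function $G:\mathbb R\to(0,\infty)$ with*
$$-1\le G'<0,\qquad 0\le G''\le L,$$
*such that $t\mapsto t-\eta G'(t)$ is forgetful for every $\eta>1/L$. Hence so is gradient descent on $\sum_iG(x_i)$, in every dimension.*

Theorem 5.4 of [13] assumes that $f$ is $C^2$, that $|\partial_i\partial_jf|\le L_0$, and that $T_\eta$ is proper. It asserts the existence of $d$ independent invariants for $\eta<2/(dL_0)$, although its proof checks invertibility only as $\eta\to0$. The exact threshold is half of this.

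**Corollary 5.4.** *Under these assumptions, a complete set of invariants exists for $0<\eta<1/(dL_0)$. There is a $C^\infty$ convex $f$ satisfying them such that, for every $\eta>1/(dL_0)$, no invariant map $\mathbb R^d\to\mathbb R^d$ is continuous and injective on a nonempty open set.*

*Proof.* The Hessian has operator norm at most $dL_0$, so Proposition 3.1 gives the first claim.

For the second, take $G$ with $L=dL_0$, and put $f(x)=G(e\cdot x)$ with $e=(1,\dots,1)/\sqrt d$. The second partial derivatives equal $G''/d$, and $T_\eta$ is proper because $\nabla f$ is bounded. Each line parallel to $e$ is invariant and carries a forgetful map. By Proposition 3.4(b), an invariant map that is continuous on a ball is constant on its chords parallel to $e$. ∎

### 5.3 Multiplicative Weights Update

Consider $N$ agents with two actions each, and let $x_i$ be the probability that agent $i$ plays the first action. Exponential MWU with potential $f$ and learning rates $\epsilon_i>0$ is
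$$x_i\leftarrow\frac{x_ie^{-\epsilon_i\partial_if(x)}}{x_ie^{-\epsilon_i\partial_if(x)}+1-x_i}.$$
Theorem 5.9 of [13] is stated for differentiable $f$ and small rates. Among Hölder conditions on the gradient, it needs the Lipschitz one.

**Theorem 5.5.** *(a) If $\nabla f$ is $L$-Lipschitz on $[0,1]^N$ and all $\epsilon_i<4/L$, then MWU on $(0,1)^N$ has a complete set of invariants.*

*(b) There is a convex $f$ on $[0,1]^N$, smooth in the interior, whose gradient is $\theta$-Hölder for every $\theta<1$, such that MWU on $(0,1)^N$ is forgetful for every choice of positive rates. Along each interior trajectory $f$ decreases strictly, and the iterates converge to its minimizer.*

### 5.4 Classification for Orbits

For invertible methods, [13, Proposition 5.14] classifies orbits by $d$ numbers. In our examples even countably many measurable quantities are not enough.

**Corollary 5.6.** *In the settings of Theorems 4.1, 5.1, 5.3 and 5.5(b), no countable family of measurable invariant functions separates orbits.*

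*Proof.* By Proposition 3.4(a), all members of the family are constant on one set of full measure. Each orbit is a countable union of iterated preimages of points, so it is null by nonsingularity. ∎

## 6 Conclusion

For typical convex objectives with Lipschitz gradient, $1/L$ separates two opposite behaviors. Below it, constants of motion identify the orbit. Just above it, the algorithm still descends, but no measurable constant of motion carries any information about a random initial point. We have not given a rate of forgetting. We also leave open whether a nonconvex $C^2$ objective with compact sublevel sets can be forgetful on an interval of step sizes below $2/L$.

## A Missing proofs of Section 4

Fix $\eta\in(1/\beta,1/\alpha)$, and let $S(t)=t-\eta g'(t)$. Call the intervals $\pm[\lambda^j,\rho\lambda^j]$ and $\pm[\rho\lambda^j,\lambda^{j+1}]$ *laps*. Put
$$\varepsilon=\eta(\beta-\alpha),\qquad \sigma=\eta\min\{\alpha-\mu,L-\beta\}.$$
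Narrowness gives $\varepsilon<1/2$ and $2\varepsilon<\sigma$. The map $S$ has the following properties.

1. It is odd, and $S(\lambda t)=\lambda S(t)$.
2. $|S(t)|\le\varepsilon|t|$, because $1/\eta$ and $g'(t)/t$ both lie in $[\alpha,\beta]$.
3. It is affine on each lap, with slope at least $\sigma$ in absolute value.
4. The image of each lap has $0$ in its interior, because $1-\eta\alpha>0>1-\eta\beta$.

Define a Markov chain on nondegenerate compact intervals. Given $J_n$, choose a lap $K$ with probability $|J_n\cap K|/|J_n|$, and set $J_{n+1}=S(J_n\cap K)$. Since $S$ is affine on laps,
$$Pu_{J_n}=\mathbb E[u_{J_{n+1}}\mid J_n].\tag{1}$$
Let $I_*=S([1,\rho])$.

**Lemma A.1.** *From any $J_0$, almost surely there are $n\ge1$ and $\ell\in\mathbb Z$ with $J_n=\lambda^\ell I_*$.*

*Proof.* Suppose $J_0\subset[-R,R]$. A history of $n$ choices has probability $|D|/|J_0|$, where $D\subset J_0$ is the interval of points that follow it. The map $S^n$ sends $D$ affinely onto $J_n$, so properties 2 and 3 give $|D|\le2R(\varepsilon/\sigma)^n$.

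An interval that contains no whole lap meets at most two laps in positive length. Hence the probability that none of $J_0,\dots,J_{n-1}$ contains a lap is at most
$$\frac{2R}{|J_0|}\Big(\frac{2\varepsilon}{\sigma}\Big)^n\longrightarrow0.$$
By the Markov property, almost surely infinitely many $J_n$ contain a lap.

Suppose $J_n$ contains a lap. It has at most two partial laps, each adjacent to a whole one, and adjacent laps have comparable lengths. So $J_{n+1}$ is the image of a whole lap with probability at least some fixed $c>0$.

Up to powers of $\lambda$ there are only four such images. By property 4, each contains a lap $\lambda^\ell[1,\rho]$ that occupies at least a fixed fraction $c'>0$ of it. Thus $J_{n+2}$ has the required form with probability at least $cc'$. The strong Markov property finishes the proof. ∎

**Proof of Theorem 4.1.** Membership in $\mathcal F_{\mu,L}$ is immediate, and property 2 gives the bound on $|T_\eta x|$. By Lemma 3.5 it remains to show that $S$ is forgetful. It is nonsingular by property 3.

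Fix $h\in L^1_0$ and a free ultrafilter $\mathcal U$ on $\mathbb N$. Define linear functionals on $L^1$ by
$$\Lambda_n(q)=\lim_{k\to\mathcal U}\int\operatorname{sign}(P^kh)\,P^{k-n}q.$$
They satisfy
$$|\Lambda_n(q)|\le\|q\|,\qquad\Lambda_n=\Lambda_{n+1}\circ P,\qquad\Lambda_0(h)=\lim_k\|P^kh\|.$$
By (1), for every $n$ the sequence $k\mapsto\Lambda_{n+k}(u_{J_k})$ is a bounded martingale.

Put $H(n,\ell)=\Lambda_n(u_{\lambda^\ell I_*})$. Start the chain at $I_*$, and let $Z=(\tau,\Delta)$ record the first time $\tau\ge1$ at which it has the form $\lambda^\Delta I_*$. Lemma A.1, scaling and optional stopping give
$$H(z)=\mathbb E\,H(z+Z)\qquad(z\in\mathbb N\times\mathbb Z).\tag{2}$$

We claim that $H(z+a)=H(z)$ whenever $p=\Pr(Z=a)>0$. The function $D(z)=H(z+a)-H(z)$ also satisfies (2). With $M=\sup D$, this gives
$$M-D(z+a)\le p^{-1}(M-D(z)).$$
Suppose $M>0$. For any $k$, choosing $D(z)$ close enough to $M$ yields $D(z+ja)\ge M/2$ for all $0\le j<k$. Then $H(z+ka)-H(z)\ge kM/2$, which contradicts $|H|\le1$ for large $k$. So $D\le0$. The same argument for $-H$ proves the claim.

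By property 4, there is $\ell_0$ such that $I_*$ contains $\lambda^\ell[1,\rho]$ for all $\ell\le\ell_0$. So $\Pr(Z=(1,\ell))>0$ for these $\ell$. The claim gives
$$H(n,\ell)=H(n+1,\ell')\qquad\text{whenever }\ell'\le\ell+\ell_0.$$
Hence $H$ is a constant $C$.

Optional stopping from an arbitrary interval $J$ now gives $\Lambda_0(u_J)=C$. Step functions are dense, so $\Lambda_0(q)=C\int q$ for all $q$. In particular $\lim_k\|P^kh\|=\Lambda_0(h)=0$. ∎

## B Missing proofs of Section 5

We begin with a continuity property of transfer operators, which is a special case of results in [1].

**Lemma B.1.** *Let $T_j,T:\mathbb R^d\to\mathbb R^d$ have a common Lipschitz constant and derivatives that are invertible almost everywhere. Suppose $T_j\to T$ locally uniformly and $DT_j\to DT$ in $L^1_{\rm loc}$. Then $\|P_j^nh-P^nh\|\to0$ for every $n$ and every $h\in L^1$.*

*Proof.* The operators have norm at most one. It therefore suffices to treat $n=1$ and $h=\mathbf 1_U$ with $U$ bounded and open. Fix a small $\delta>0$.

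Almost every $x_0$ is a Lebesgue point of $DT$ at which $A=DT(x_0)$ exists and is invertible. Let $B$ be a sufficiently small closed ball about such a point, of radius $r$. The following hold for $\tilde T=T$, and for $\tilde T=T_j$ when $j$ is large.

- $|A^{-1}(\tilde Tx-Tx_0)-(x-x_0)|\le\delta r$ on $B$.
- The set $Z\subset B$ where $|\det D\tilde T|>(1+\delta)|\det A|$ satisfies $\int_Z|\det D\tilde T|\le\delta|\det A|\,|B|$.

By the first statement and Brouwer's theorem, $\tilde T(B)$ contains the ellipsoid $E=Tx_0+A\,B(0,(1-\delta)r)$. By the area formula, $|\tilde T(Z)|\le\delta|\det A|\,|B|$, and
$$\tilde P\mathbf 1_B\ge\frac1{(1+\delta)|\det A|}\quad\text{almost everywhere on }E\setminus\tilde T(Z).$$
Consequently
$$\int\min\{P\mathbf 1_B,P_j\mathbf 1_B\}\ge\frac{(1-\delta)^d-2\delta}{1+\delta}|B|\ge(1-(d+3)\delta)|B|,$$
so $\|P_j\mathbf 1_B-P\mathbf 1_B\|\le2(d+3)\delta|B|$.

By Vitali's theorem, finitely many disjoint such balls fill $U$ up to measure $\delta$. Hence $\limsup_j\|P_jh-Ph\|\le2(d+3)\delta|U|+2\delta$. Let $\delta\to0$. ∎

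### Proof of Theorem 5.1

Let $\mathcal E\subset\mathcal F_{\mu,L}$ consist of the functions whose Hessian has all eigenvalues in $\{\mu,L\}$ almost everywhere. For symmetric $H$ with $\mu I\preceq H\preceq LI$, put
$$Q(H)=\operatorname{tr}\big((H-\mu I)(LI-H)\big)=(L+\mu)\operatorname{tr}H-d\mu L-|H|_F^2\ \ge0,$$
where $|\cdot|_F$ is the Frobenius norm. Then $f\in\mathcal E$ exactly when $Q(\nabla^2f)=0$ almost everywhere.

For every ball $B$, the functional $\Phi_B(f)=\int_BQ(\nabla^2f)$ is upper semicontinuous, by weak lower semicontinuity of the $L^2$ norm. So $\mathcal E$ is a $G_\delta$ set.

If $f_j\to f$ within $\mathcal E$, the identity $Q=0$ shows that the $L^2(B)$ norms of the Hessians converge. The Hessians therefore converge strongly. For $\eta\in(1/L,1/\mu)$, the matrices $I-\eta\nabla^2f$ are invertible almost everywhere. Lemma B.1 now shows that
$$(f,\eta)\mapsto P^n_{f,\eta}h\quad\text{is continuous on }\mathcal E\times(1/L,1/\mu).\tag{3}$$

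**Lemma B.2.** *Suppose $f\in\mathcal F_{\mu,L}$ is $C^2$ on an open set $\Omega$, with $\mu I\prec\nabla^2f\prec LI$ there. For every $\delta>0$ there is $\tilde f\in\mathcal F_{\mu,L}$ with $|\tilde f-f|\le\delta$, with $\tilde f=f$ off $\Omega$, and with $Q(\nabla^2\tilde f)=0$ almost everywhere on $\Omega$.*

*Proof.* Fill $\Omega$, up to a null set, with countably many disjoint closed balls. It suffices to make the perturbation in each ball separately, with error at most $\delta2^{-i}$ in the $i$-th. So let $B$ be an open ball with $\bar B\subset\Omega$.

Let $Y_0$ be the set of functions $f+\psi$, with $\psi\in C_c^\infty(B)$ and $|\psi|<\delta$, whose Hessian lies strictly between $\mu I$ and $LI$ on $\bar B$. Let $Y\subset\mathcal F_{\mu,L}$ be its uniform closure. We claim that every $w\in Y_0$ has arbitrarily small perturbations $w'\in Y_0$ with
$$\Phi_B(w')\le\Phi_B(w)-c\,\Phi_B(w)^2,\tag{4}$$
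where $c>0$ does not depend on $w$.

Let $\gamma(x)$ be the largest value of $\min\{a-\mu,L-a\}$ over the eigenvalues $a$ of $\nabla^2w(x)$. Then $Q(\nabla^2w)\le d(L-\mu)\gamma$. Choose finitely many small disjoint balls $B_i\subset B$, with centers $x_i$, such that
$$\sum_i\gamma(x_i)^2|B_i|\ge\tfrac12\int_B\gamma^2.$$
Let $e_i$ be a unit eigenvector attaining $\gamma(x_i)$. Let $\zeta_i\in C_c^\infty(B_i)$ take values in $[0,1]$ and equal $1$ on half the volume of $B_i$. Put
$$\psi_k(x)=\sum_i\frac{\gamma(x_i)}{2k^2}\,\zeta_i(x)\cos(k\,e_i\cdot x).$$
On $B_i$, the Hessian of $\psi_k$ is $t\,e_ie_i^\top+O(1/k)$ with $|t|\le\gamma(x_i)/2$. The Hessian of $w$ is uniformly continuous, and its eigenvalues stay a positive distance from $\mu$ and $L$ on $\bar B$. So $w+\psi_k\in Y_0$ if the balls are small and $k$ is large.

Since $\nabla^2\psi_k\to0$ weakly,
$$\lim_k\big(\Phi_B(w)-\Phi_B(w+\psi_k)\big)=\sum_i\frac{\gamma(x_i)^2}8\int\zeta_i^2\ge\frac1{32}\int_B\gamma^2.$$
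The Cauchy–Schwarz inequality now gives (4).

By Baire's theorem, the upper semicontinuous function $\Phi_B$ has a point of continuity $\tilde f$ in $Y$. Apply (4) along a sequence in $Y_0$ converging to $\tilde f$, with perturbations tending to zero. This gives $\Phi_B(\tilde f)\le\Phi_B(\tilde f)-c\,\Phi_B(\tilde f)^2$, so $\Phi_B(\tilde f)=0$. ∎

The next lemma places the example of Section 4 at the minimizer of an approximation to any given function.

**Lemma B.3.** *Fix a narrow window, with its function $g$. The functions in $\mathcal E$ that have the form $\mathrm{const}+\sum_ig(x_i-x_i^*)$ near some point $x^*$ are dense in $\mathcal F_{\mu,L}$.*

*Proof.* Fix $\kappa\in(\alpha,\beta)$ and $f\in\mathcal F_{\mu,L}$. The proof has four steps.

*1. Smoothing.* Mollify $f$ and take a convex combination with $\kappa|x|^2/2$, giving the latter a small weight. We obtain a smooth $f_1$ close to $f$ whose Hessian eigenvalues stay a positive distance inside $(\mu,L)$. It has a minimizer, which we translate to $0$.

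*2. A quadratic core.* Put $R=f_1-f_1(0)-\kappa|x|^2/2$, so that $|R|\le L|x|^2$ and $|\nabla R|\le L|x|$. Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Define
$$\chi(x)=\chi_0\big(N^{-1}\log(|x|/r)\big),\qquad f_2=f_1(0)+\kappa|x|^2/2+\chi R.$$
Then $\nabla^2f_2=(1-\chi)\kappa I+\chi\nabla^2f_1+O(1/N)$, which lies strictly between $\mu I$ and $LI$ for large $N$. Moreover $|f_2-f_1|\le Lr^2$, and $f_2=f_1(0)+\kappa|x|^2/2$ near $0$. Take $r$ small.

*3. Inserting the example.* Choose $p\in(1,\rho)$ with $g'(p)=\kappa p$. Define
$$w(t)=g(t)-g(p)-\kappa(t^2-p^2)/2\quad\text{for }|t|\le p,$$
and $w=0$ elsewhere. This is a $C^{1,1}$ function. With $C=[-p,p]^d$ and a small $\nu>0$, put
$$V=\sum_iw(x_i),\qquad s=\nu\operatorname{dist}(x,C),\qquad A=(1-s^2)_+^2,\qquad W=AV.$$
The function $W$ is $C^{1,1}$ and compactly supported. It is smooth off a closed null set, consisting of the surface $s=1$ and countably many coordinate hyperplanes. We claim that off this null set and outside $C$,
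$$\mu I\prec\kappa I+\nabla^2W\prec LI.\tag{5}$$

This is clear where $s>1$. Where $0<s<1$, split a vector as $\xi=\xi'+\xi''$, according to whether $|x_i|<p$ or $|x_i|>p$. Locally $V$ depends only on the first group of coordinates and $A$ only on the second. Hence
$$\nabla^2W[\xi,\xi]=A\,\nabla^2V[\xi',\xi']+2(\nabla V\cdot\xi')(\nabla A\cdot\xi'')+V\,\nabla^2A[\xi'',\xi''].$$
Here $V$ and $\nabla V$ are bounded, and $\nabla^2V[\xi',\xi']$ lies between $(\mu-\kappa)|\xi'|^2$ and $(L-\kappa)|\xi'|^2$. Also $1-A\ge s^2$ and $|\nabla A|\le4\nu s$, and $\nabla^2A$ has operator norm at most $12\nu^2$.

Put $\gamma=\min\{\kappa-\mu,L-\kappa\}$. Both $(L-\kappa)|\xi|^2-\nabla^2W[\xi,\xi]$ and $(\kappa-\mu)|\xi|^2+\nabla^2W[\xi,\xi]$ are at least
$$\gamma s^2|\xi'|^2+\gamma|\xi''|^2-C_1\nu s|\xi'||\xi''|-C_1\nu^2|\xi''|^2,$$
with $C_1$ independent of $\nu$. For small $\nu$ this is positive whenever $\xi\ne0$, which proves (5).

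Now let $f_3(x)=f_2(x)+b^2W(x/b)$, where $b$ is a power of $\lambda$. Take $b$ so small that the added term is uniformly small and supported in the quadratic core. Then $f_3\in\mathcal F_{\mu,L}$. Since $b^2g(t/b)=g(t)$, we have $f_3=\mathrm{const}+\sum_ig(x_i)$ on $bC$.

*4. Entering $\mathcal E$.* The function $f_3$ satisfies the hypothesis of Lemma B.2 on an open subset of full measure of $\mathbb R^d\setminus bC$. That lemma gives a nearby function in $\mathcal E$ which agrees with $f_3$ on $bC$. ∎

**Lemma B.4.** *For the functions in Lemma B.3, $T_\eta$ is forgetful whenever $\eta\in(1/\beta,1/\alpha)$ and $\eta<2/L$.*

*Proof.* The function is convex, and $x^*$ is its unique minimizer. Since $\eta<2/L$, every trajectory converges to $x^*$. On a small open ball $B$ about $x^*$, the map $T_\eta$ is a translate of the map in Theorem 4.1, and $T_\eta(B)\subset B$. So the sets $A_m=T_\eta^{-m}(B)$ increase to $\mathbb R^d$.

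Let $h\in L^1_0$. The function $q=P^m(h\mathbf 1_{A_m})$ is supported in $B$, so Theorem 4.1 gives $\lim_n\|P^nq\|\le|\int q|$. Therefore
$$\lim_n\|P^nh\|\le\Big|\int_{A_m}h\Big|+\int_{\mathbb R^d\setminus A_m}|h|.$$
The right side tends to zero as $m\to\infty$. ∎

We now complete the proof of Theorem 5.1. By Lemma B.3, $\mathcal E$ is a dense $G_\delta$ set. Every point of $(\mu,L)$ lies in a narrow window. So the interval in the theorem is a countable union of compact intervals $\Gamma$, each contained in $(1/\beta,1/\alpha)$ for some narrow window.

For such a $\Gamma$, for $h$ in a countable dense subset of $L^1_0$, and for $k\ge1$, put
$$O(\Gamma,h,k)=\{f\in\mathcal E:\ \text{for every }\eta\in\Gamma\text{ there is }n\text{ with }\|P^n_{f,\eta}h\|<1/k\}.$$
This set is open in $\mathcal E$ by (3) and compactness of $\Gamma$. It is dense by Lemmas B.3 and B.4. The intersection of these countably many sets is a dense $G_\delta$ in $\mathcal F_{\mu,L}$, and each of its members is forgetful at every required step size. ∎

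### Proof of Proposition 5.2

Let $x^*$ be the minimizer. Exclude the countably many $\eta$ for which $1/\eta$ is an eigenvalue of $\nabla^2f$ at $x^*$ or at a rational point. Then $T=T_\eta$ is a contraction and is a local diffeomorphism on an open dense set. Preimages of open dense sets are therefore open and dense. It follows that each $T^n$ is a local diffeomorphism on an open dense set.

Choose a closed ball $B$ about $x^*$ near which $T$ is a diffeomorphism, and put $D=B\setminus T(B)$. The sets $T^kD$, $k\ge0$, partition $B\setminus\{x^*\}$. Define $\varphi(T^ky)=y$ for $y\in D$, and $\varphi(x^*)=x^*$. Extend $\varphi$ to $\mathbb R^d$ by $\varphi(x)=\varphi(T^nx)$ for large $n$.

This map is Borel and invariant, and $\varphi(x)$ is on the orbit of $x$. So it separates orbits. It is a local diffeomorphism on $\bigcup_kT^k(\operatorname{int}D)$, which is open and dense in $B$. Every nonempty open set contains an open set that some $T^n$ maps diffeomorphically into this union. Hence $\varphi$ is a local diffeomorphism on an open dense set. ∎

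### Proof of Theorem 5.3

The function will consist of long affine pieces separated by short bends. A step longer than $1/L$ overshoots a bend. The next slope is so small that the overshoot spreads each density over very many steps.

Put $L_j=L$ if $L<\infty$, and $L_j=j$ otherwise. The intervals
$$\Gamma_j=[1/L_j+1/j,\ j],$$
some of which may be empty, increase to $(1/L,\infty)$. Choose $h_1,h_2,\dots$ dense in $L^1_0(\mathbb R)$, with $h_i$ supported in $[-i,i]$.

We will choose numbers $0<c_j\le\min\{L_j,e^{-j^3}\}$ and smooth functions $0\le b_j\le L_j$. Each $b_j$ is supported in
$$R_j=[j^2-c_j/L_j,\ j^2]$$
and takes each positive value at most twice. Such functions can approximate $L_j\mathbf 1_{R_j}$ arbitrarily well in $L^1$. At stage $j$ we use
$$v_j(t)=\int_t^\infty\big(b_1+\dots+b_{j-1}+L_j\mathbf 1_{R_j}\big),\qquad T_{j,\eta}(t)=t+\eta v_j(t).$$
Note that $0\le v_j\le1$. For $\eta\in\Gamma_j$, the derivative of $T_{j,\eta}$ vanishes at only finitely many points.

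We arrange inductively that, for suitable integers $n_k$,
$$\|P_{j,\eta}^{n_k}h_i\|<1/k\qquad\text{for all }i\le k<j\text{ and }\eta\in\Gamma_k.\tag{6}$$
There is nothing to check for $j=1$. Given $v_j$, we must choose $b_j$, $c_{j+1}$ and $n_j$.

*1. Earlier inequalities persist.* Let $b_j\to L_j\mathbf 1_{R_j}$ in $L^1$ and $c_{j+1}\to0$. Then $v_{j+1}\to v_j$ uniformly, and the derivatives converge in $L^1$ while staying bounded by $L_{j+1}$. Lemma B.1 and compactness of $\Gamma_j$ give, for fixed $n$ and $i$,
$$\sup_{\eta\in\Gamma_j}\|P_{j+1,\eta}^nh_i-P_{j,\eta}^nh_i\|\to0.\tag{7}$$
The left sides of (6) are continuous in $\eta$. So these finitely many strict inequalities persist.

*2. Overshooting.* Let $\eta\in\Gamma_j$. The map $T_{j,\eta}$ advances points to the left of $R_j$ by at least $\eta c_j$. It sends $t\in R_j$ to
$$t+\eta L_j(j^2-t)\ge j^2.$$
It fixes $[j^2,\infty)$ pointwise and moves no point by more than $j$. Hence some $m$, independent of $\eta\in\Gamma_j$, satisfies $T_{j,\eta}^m([-j,j])\subset[j^2,j^2+j]$. By Lemma B.1, the family
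$$\mathcal H=\{P_{j,\eta}^mh_i:\ i\le j,\ \eta\in\Gamma_j\}$$
is compact in $L^1_0$. Its members are supported in $[j^2,j^2+j]$.

*3. Averaging.* On $[j^2,j^2+2j]$, the map $T_{j+1,\eta}$ is translation by $\omega=\eta c_{j+1}$. By the argument of step 2, every point of this interval reaches a fixed point within some number $m'$ of steps. This number depends on $c_{j+1}$ but can be chosen independent of $\eta\in\Gamma_j$. Thus on this interval
$$T_{j+1,\eta}^{m'}(t+\omega)=T_{j+1,\eta}^{m'+1}(t)=T_{j+1,\eta}^{m'}(t).$$
For $q\in\mathcal H$ it follows that $P_{j+1,\eta}^{m'}q=P_{j+1,\eta}^{m'}\Pi_\omega q$, where
$$\Pi_\omega q(t)=\mathbf 1_{[j^2,\,j^2+\omega)}(t)\sum_{k\in\mathbb Z}q(t+k\omega).$$
The operator $\Pi_\omega$ has norm at most one. For $q\in C_c^1$ of integral zero, the error bound for Riemann sums gives $\|\Pi_\omega q\|\le\omega\|q'\|$. Hence $\Pi_\omega\to0$ uniformly on the compact set $\mathcal H$ as $\omega\to0$.

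With $n_j=m+m'$, we obtain for $i\le j$ and $\eta\in\Gamma_j$
$$\|P_{j+1,\eta}^{n_j}h_i\|\le\|P_{j+1,\eta}^mh_i-P_{j,\eta}^mh_i\|+\|\Pi_\omega P_{j,\eta}^mh_i\|.$$
The right side does not involve $m'$. By (7), it is less than $1/j$ when $b_j$ is close enough to $L_j\mathbf 1_{R_j}$ and $c_{j+1}$ is small enough. This completes the induction.

*4. The limit.* The functions $v_j$ converge uniformly to $v(t)=\int_t^\infty\sum_jb_j$, which is smooth and satisfies $0<v\le1$. Put
$$G(t)=\int_t^\infty v.$$
This is finite because $\sum_jj^2c_j<\infty$. We have $G'=-v$ and $0\le G''=\sum_jb_j\le L$.

The map $t\mapsto t+\eta v(t)$ has at most countably many critical points, so it is nonsingular. Its iterates are pointwise limits of those of $T_{j,\eta}$. Total variation is lower semicontinuous under weak convergence, so (6) gives $\|P_\eta^{n_k}h_i\|\le1/k$ for $i\le k$ and $\eta\in\Gamma_k$. Letting $k\to\infty$ proves forgetfulness for every $\eta>1/L$. Lemma 3.5 gives the statement in higher dimensions. ∎

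### Proof of Theorem 5.5

In the coordinates $y_i=\log(x_i/(1-x_i))$, MWU becomes
$$y_i\leftarrow y_i-\epsilon_i\partial_if(x).$$
Each $x_i$ is an increasing $\frac14$-Lipschitz function of $y_i$.

(a) If all $\epsilon_i<4/L$, this map is the identity minus a contraction, so it is a homeomorphism of $\mathbb R^N$. Writing $x'$ for the next iterate, we have
$$\partial_if(x)(x_i'-x_i)=-\frac{(y_i'-y_i)(x_i'-x_i)}{\epsilon_i}\le-\frac{4(x_i'-x_i)^2}{\epsilon_i}.$$
Hence $f(x')-f(x)\le-\frac L2|x'-x|^2$, and Proposition 3.1 applies.

(b) Take $G$ from the proof of Theorem 5.3 with $L=\infty$. Put $f(x)=\sum_i\psi(x_i)$, where
$$\psi'(x)=G'\Big(\log\frac x{1-x}\Big).$$
The function $\psi'$ is nondecreasing, is smooth and negative on $(0,1)$, and extends continuously to $[0,1]$.

The contribution of $b_j$ to $\psi'$ has oscillation at most $c_j\le e^{-j^3}$ and Lipschitz constant at most $4je^{j^2}$. Its $\theta$-Hölder seminorm is therefore at most
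$$e^{-(1-\theta)j^3}\big(4je^{j^2}\big)^\theta,$$
which is summable in $j$ for every $\theta<1$.

In the $y$ coordinates, MWU is the product of the maps $y_i\mapsto y_i-\epsilon_iG'(y_i)$. It is forgetful by Theorem 5.3 and Lemma 3.5, and a smooth change of coordinates preserves this property. Finally, each $y_i$ increases strictly to $+\infty$. So $f$ decreases strictly, and $x$ converges to the minimizer $(1,\dots,1)$. ∎
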